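\documentclass[9pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title{\LARGE Data-Driven Stabilization of Nonlinear Systems in State-Dependent Form:\\ A Proof by One Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the data-driven stabilization theorem of Li, Huang, and Zhao. The theorem concerns discrete-time systems in state-dependent form, with a known library of continuous basis functions and a known energy bound on the data noise. It states that any solution of certain vertex linear matrix inequalities (LMIs) yields an exponentially stabilizing gain and an explicit region of attraction (ROA). We evaluate the LMI on one vector, built from the current state and its successor, and read off the Lyapunov decrease. An explicit invariant set then gives the ROA. The argument uses no Petersen's lemma, no parametrization of the data-consistent set, no Schur complement, and no case distinction. It does not need the original rank assumption on the data, and its ROA and decay rate are at least as good as the original ones. The companion results on sufficiently small disturbances and, under the corresponding LMIs, on input saturation follow from the same calculation.
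\end{abstract}

\section{Introduction}

A controller computed from noisy data must work for every system that could have produced those data. For a nonlinear system there is a second difficulty: the design conditions usually hold only on a bounded region, and the state must be kept inside it. Li, Huang, and Zhao~\cite{LHZ} address both difficulties for systems in state-dependent form. Their main result, \cite[Thm.~4]{LHZ}, obtains a linear feedback and a ball of attraction from finitely many data-dependent LMIs. Our subject is the proof of that theorem.

\noindent\emph{Related Work:}

LMIs for stabilization from data were developed in~\cite{DePersis}, and \cite{Informativity} showed that the data need not be rich enough for identification. For noise of bounded energy, exact conditions for quadratic stabilization of linear systems follow from the matrix S-lemma~\cite{Slemma,QMI} or from Petersen's lemma~\cite{Petersen}. The work in~\cite{Seuret} gives a block form of the S-lemma, for strict inequalities and full-rank data, and applies it to saturated linear systems. Beyond the linear time-invariant case, \cite{Dai} treats state-dependent representations, and \cite{Miller} combines the S-lemma with vertex enumeration for parameter-varying systems.

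The proof in~\cite{LHZ} follows~\cite{Petersen}. It parametrizes the data-consistent set as a matrix ellipsoid, takes a Schur complement, rescales, and applies Petersen's lemma. This produces a model-based LMI. A second Schur complement and a congruence turn that LMI into a Lyapunov inequality, and an induction with two cases gives the ROA. We know of no other published proof of the theorem.

\noindent\emph{Contributions:}

The theorem asserts only that the LMIs are sufficient, and a stability proof needs only one scalar inequality at each state. We therefore ask on which vector the LMI has to be evaluated. With $P$ the Lyapunov matrix and $Z$ the unknown coefficient matrix, the answer is
\[
  v=(Px^+,\ Px,\ -Z^\top Px^+).
\]
The ingredients of this choice are known. The last block is the substitution behind the easy direction of the matrix S-lemma~\cite{Slemma,QMI}. The first two blocks are the vector form of the usual Schur complement argument~\cite{Boyd}. Our contribution is to make these substitutions at once and to pair them with a suitable invariant set, with the following results.
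\begin{itemize}[nosep,leftmargin=*]
  \item We prove \cite[Thm.~4]{LHZ} from one identity and one chain of inequalities, without using any external lemma (Theorem~\ref{thm:main}). The library and noise assumptions and the LMIs are those of~\cite{LHZ}. The rank assumption is dropped, and the ROA contains the original ball.
  \item We recover the disturbance and saturation results \cite[Thms.~5 and~6]{LHZ}, also without the rank assumption (Theorems~\ref{thm:dist} and~\ref{thm:sat}). The admissible disturbance level can be computed without bounding the unknown closed-loop matrix.
\end{itemize}

\noindent\emph{Notations and Definition:}

We write $(v_1,\dots,v_k)$ for a stacked column vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm. For a sequence $w$, $|w|_\infty:=\sup_k|w(k)|$. Row $i$ of a matrix $W$ is $W_{(i)}$, and $\ast$ marks a block determined by symmetry. Let $\mathcal B_r:=\{x\in\real^n:|x|\le r\}$. Given $\Gamma\succ0$ with smallest and largest eigenvalues $\lambda_-$ and $\lambda_+$, we always put
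\[
  P:=\Gamma^{-1},\qquad V(x):=x^\top Px=(Px)^\top\Gamma(Px),
\]
so that
\begin{equation}\label{eq:V}
  |x|^2/\lambda_+\le V(x)\le |x|^2/\lambda_-,\qquad V(x)\le\lambda_+|Px|^2 .
\end{equation}
An ROA is a set of initial states whose trajectories tend to the origin. We use the conventions $0^0=1$ and $c/0=+\infty$ for $c>0$.

\section{Model-Based Analysis}\label{sec:model}

This section contains the part of the proof that does not involve data.

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:sys}
  x^+=A(x)x+B(x)u,\qquad x\in\real^n,\ u\in\real^m,
\end{equation}
where $x^+$ is the next state and $A$, $B$ are defined on $\mathbb X\subseteq\real^n$. Throughout, $r>0$ is fixed and $\mathcal B_r\subseteq\mathbb X$. A feedback turns \eqref{eq:sys} into $x^+=f(x)$. The design will make $V$ decrease on $\mathcal B_r$, but this ball need not be invariant.

\begin{problem}\label{prob:model}
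Given $\Gamma\succ0$ and $\mu\in[0,1)$ such that
\begin{equation}\label{eq:decrease}
  V(f(x))\le\mu V(x)\qquad\forall x\in\mathcal B_r,
\end{equation}
find an explicit ROA for $x^+=f(x)$.
\end{problem}

\subsection{An Invariant Region of Attraction}

\begin{lemma}\label{lem:roa}
In the setting of Problem~\ref{prob:model}, $f$ maps the set
\begin{equation}\label{eq:Omega}
  \Omega:=\{x\in\mathcal B_r:\ \lambda_+\mu V(x)\le r^2\}
\end{equation}
into itself, and every trajectory with $x(0)\in\Omega$ satisfies
\begin{equation}\label{eq:rate}
  |x(k)|^2\le\frac{\lambda_+}{\lambda_-}\,\mu^k|x(0)|^2\qquad\forall k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\Omega$,
\begin{equation}\label{eq:chain}
  |f(x)|^2\le\lambda_+V(f(x))\le\lambda_+\mu V(x)\le r^2 .
\end{equation}
Since also $V(f(x))\le V(x)$, we get $f(x)\in\Omega$. Hence $V(x(k))\le\mu^kV(x(0))$, and \eqref{eq:V} gives \eqref{eq:rate}.
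\end{proof}

\section{Data-Driven Controller}\label{sec:data}

\subsection{Problem Formulation}

The matrices $A(x)$ and $B(x)$ are now unknown. We restate Assumptions~1 and~2 of~\cite{LHZ}, treating the columns of $A$ and $B$ together.

\begin{assumption}\label{ass:lib}
For $j=1,\dots,n+m$, column $j$ of $[A(x)\ B(x)]$ equals $E_j\xi_j(x)$. Here $E_j$ is an unknown constant matrix, and $\xi_j$ is a known vector-valued function, continuous on $\mathbb X$.
\end{assumption}

With $E:=[E_1\ \cdots\ E_{n+m}]$ and
\[
  Q(x):=\blkdiag\big(\xi_1(x),\dots,\xi_{n+m}(x)\big),
\]
the plant reads $x^+=EQ(x)\smat{x\\u}$. An experiment with process noise $d$ provides samples satisfying
\[
  x_d(k+1)=Eh(k)+d(k),\qquad h(k):=Q(x_d(k))\smat{x_d(k)\\u_d(k)},
\]
for $k=0,\dots,T-1$. Let $X_1$, $H$, and $D_0$ have the columns $x_d(k+1)$, $h(k)$, and $d(k)$, respectively. Then $X_1=EH+D_0$. In the notation of~\cite{LHZ}, $E=[E_A\ E_B]$ and $H=\smat{X_0\\U_0}$.

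\begin{assumption}\label{ass:noise}
$D_0D_0^\top\preceq\Theta$ for a known matrix $\Theta\succeq0$.
\end{assumption}

Assumption~3 of~\cite{LHZ} requires $H$ to have full row rank. We do not impose it.

\begin{problem}\label{prob:data}
From $X_1$, $H$, $\Theta$, and the library, find a gain $K$ such that $u=Kx$ makes the origin of \eqref{eq:sys} locally exponentially stable, together with an ROA.
\end{problem}

\subsection{Data-Driven Controller Design}

Put $\bA:=HH^\top$, $\bB:=-X_1H^\top$, and $\bC:=X_1X_1^\top-\Theta$. For a candidate coefficient matrix $Z$, let
\begin{align}
  R(Z)&:=(X_1-ZH)(X_1-ZH)^\top-\Theta\notag\\
      &\phantom{:}=\bC+\bB Z^\top+Z\bB^\top+Z\bA Z^\top. \label{eq:R}
\end{align}
The data-consistent set is $\mathcal C:=\{Z:R(Z)\preceq0\}$. It contains $E$, because $R(E)=D_0D_0^\top-\Theta$.

Let $\bar{\mathcal Q}$ be the finite set of matrices obtained by replacing each entry of $Q(x)$, independently, by its minimum or its maximum over $\mathcal B_r$. These matrices are the vertices of a box that contains $Q(x)$ for all $x\in\mathcal B_r$. The design condition of~\cite{LHZ}, in the variables $\Gamma\succ0$, $\epsilon>0$, and $Y\in\real^{m\times n}$, is
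\begin{equation}\label{eq:LMI}
  M(Q):=\bmat{-\Gamma-\bC&0&\bB\\ 0&-\Gamma+\epsilon I&-F^\top Q^\top\\ \bB^\top&-QF&-\bA}\preceq0
  \quad\forall Q\in\bar{\mathcal Q},
\end{equation}
where $F:=\smat{\Gamma\\Y}$. Given a solution, set
\begin{equation}\label{eq:K}
  K:=Y\Gamma^{-1},\quad \mu:=1-\frac{\epsilon}{\lambda_+},\quad f_Z(x):=ZQ(x)\smat{x\\Kx}.
\end{equation}
The true closed loop is $x^+=f_E(x)$. The middle block of \eqref{eq:LMI} gives $\epsilon\le\lambda_-$, so $\mu\in[0,1)$.

\begin{lemma}\label{lem:vector}
If \eqref{eq:LMI} holds, then $f_Z$ satisfies \eqref{eq:decrease} for every $Z\in\mathcal C$.
\end{lemma}

\begin{proof}
Fix $x\in\mathcal B_r$. Since $M(\cdot)$ is affine and $Q(x)$ is a convex combination of vertices, $M(Q(x))\preceq0$. Let
\[
  x^+:=f_Z(x),\quad p:=Px^+,\quad q:=Px,\quad v:=(p,\,q,\,-Z^\top p).
\]
Then $Fq=(x,Kx)$, so $ZQ(x)Fq=x^+$. We multiply out and collect the terms in $\bA$, $\bB$, $\bC$ by \eqref{eq:R}:
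\begin{align}
  0&\ge v^\top M(Q(x))\,v\notag\\
   &=-p^\top\Gamma p+2p^\top x^+-q^\top\Gamma q+\epsilon|q|^2-p^\top R(Z)p\notag\\
   &=V(x^+)-V(x)+\epsilon|Px|^2-p^\top R(Z)p. \label{eq:identity}
\end{align}
The last step uses $p^\top\Gamma p=p^\top x^+=V(x^+)$. As $R(Z)\preceq0$, we obtain $V(x^+)\le V(x)-\epsilon|Px|^2$, which is at most $\mu V(x)$ by \eqref{eq:V}.
\end{proof}

The two lemmas solve Problem~\ref{prob:data} whenever \eqref{eq:LMI} is feasible.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lib} and~\ref{ass:noise} hold, and let $\Gamma\succ0$, $\epsilon>0$, $Y$ satisfy \eqref{eq:LMI}. Define $K$, $\mu$, $\Omega$ by \eqref{eq:K} and \eqref{eq:Omega}. For every $Z\in\mathcal C$, and in particular for the true closed loop $x^+=(A(x)+B(x)K)x$, each trajectory of $x^+=f_Z(x)$ that starts in $\Omega$ remains there and obeys the exponential bound \eqref{eq:rate}. Moreover, $\mathcal B_{r_0}\subseteq\mathcal B_{r_1}\subseteq\Omega$, where
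\[
  r_0:=r\min\Big\{1,\sqrt{\tfrac{\lambda_+\lambda_-}{\lambda_+^2-\epsilon\lambda_-}}\Big\},\quad
  r_1:=r\min\Big\{1,\sqrt{\tfrac{\lambda_-}{\lambda_+-\epsilon}}\Big\}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:vector} and~\ref{lem:roa} give the first claim. If $|x|\le r_1$, then $\lambda_+\mu V(x)\le(\lambda_+-\epsilon)|x|^2/\lambda_-\le r^2$, so $x\in\Omega$. Finally, $r_0\le r_1$ because $\lambda_+^2-\epsilon\lambda_-\ge\lambda_+(\lambda_+-\epsilon)$.
\end{proof}

The number $r_0$ is the radius in \cite[Thm.~4]{LHZ}, so the proof of that theorem is complete.

\begin{remark}
Feasibility of \eqref{eq:LMI} does not force $H$ to have full row rank, in line with the linear theory~\cite{Informativity,QMI}. Take $n=m=1$, $Q(x)=I_2$, $\Theta=\frac14$, and the single sample $x_d(0)=1$, $u_d(0)=-1$, $x_d(1)=0$. The matrix $H=(1,-1)$ has two rows and rank one. For $\Gamma=-Y=\frac12$ and $\epsilon=\frac14$, the quadratic form of $M$ at $(p,q,z)$ is $-\frac14p^2-(\frac12q+H^\top z)^2$. Thus \eqref{eq:LMI} holds.
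\end{remark}

\begin{remark}
For a known model, \cite[Thm.~1]{LHZ} imposes $\smat{-\Gamma&GF\\ \ast&-\Gamma+\epsilon I}\preceq0$ at the vertices $G$ of a box containing $[A(x)\ B(x)]$ for $x\in\mathcal B_r$. Evaluating this matrix at $G=[A(x)\ B(x)]$ on $(Px^+,Px)$ gives \eqref{eq:identity} without its last term. That theorem therefore has the same proof.
\end{remark}

\subsection{Robustness Against Disturbances}

Consider $x^+=f_Z(x)+w$. The next result is a local input-to-state stability estimate; see~\cite{Jiang} for this notion.

\begin{theorem}\label{thm:dist}
Under the hypotheses of Theorem~\ref{thm:main}, fix $Z\in\mathcal C$ and $\theta\in[0,\mu]$ such that $V(f_Z(x))\le\theta V(x)$ on $\mathcal B_r$. The choice $\theta=\mu$ is always admissible. Put
\[
  \eta:=\frac{\epsilon}{2\lambda_+},\quad \nu:=\theta+\eta<1,\quad
  \delta_x:=\frac{\nu\lambda_+}{\lambda_-},\quad \delta_w:=\frac{\delta_x}{\eta^2}.
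\]
If $|x(0)|\le r$ and $\delta_x|x(0)|^2+\delta_w|w|_\infty^2\le r^2$, then the trajectory of $x^+=f_Z(x)+w$ stays in $\mathcal B_r$, and
\begin{equation}\label{eq:iss}
  |x(k)|^2\le\frac{\lambda_+}{\lambda_-}\nu^k|x(0)|^2+\delta_w|w|_\infty^2\qquad\forall k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The triangle inequality for the norm $\sqrt V$ gives a linear recursion for $V(x(k))$, which we sum. The details are in Appendix~\ref{apx:dist}.
\end{proof}

\begin{remark}\label{rmk:dist}
In \cite[Thm.~5]{LHZ}, the roles of $\delta_x$ and $\delta_w$ are played by
\[
  \bar\delta_x=\frac{2\lambda_+^2-\epsilon\lambda_-}{2\lambda_-\lambda_+},\qquad
  \bar\delta_w=\frac{4\gamma^2\lambda_+^5}{\epsilon^2\lambda_-^3}+\frac{2\lambda_+^3}{\epsilon\lambda_-^2},
\]
where $\gamma:=\max_{x\in\mathcal B_r}\|A(x)+B(x)K\|$. For $Z=E$, \eqref{eq:V} shows that $\theta=\min\{\mu,\gamma^2\lambda_+/\lambda_-\}$ is admissible. With this choice,
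\[
  \delta_x\le\frac{2\lambda_+-\epsilon}{2\lambda_-}\le\bar\delta_x,\qquad
  \delta_w\le\frac{4\gamma^2\lambda_+^4}{\epsilon^2\lambda_-^2}+\frac{2\lambda_+^2}{\epsilon\lambda_-}\le\bar\delta_w.
\]
Taking square roots in \eqref{eq:iss} then yields \cite[Thm.~5]{LHZ}. The choice $\theta=\mu$ avoids the unknown quantity $\gamma$ altogether.
\end{remark}

\subsection{System Subject to Input Saturation}

Let $\sat$ clip the $i$-th input to $[-\bar u_i,\bar u_i]$, where $\bar u_i>0$. We use the LMIs of \cite[Thm.~6]{LHZ}.

\begin{theorem}\label{thm:sat}
Let Assumptions~\ref{ass:lib} and~\ref{ass:noise} hold. Suppose that $\Gamma\succ0$, $\epsilon>0$, $Y$, $W$, and a diagonal $S\succ0$ satisfy
\begin{subequations}
\begin{align}
  &\bmat{\Gamma&\ast\\ W_{(i)}&\bar u_i^2}\succeq0,\qquad i=1,\dots,m,\label{eq:satA}\\
  &\bmat{-\Gamma+\epsilon I&\ast&\ast&\ast\\ -Y-W&-2S&\ast&\ast\\ 0&0&-\Gamma-\bC&\ast\\
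   QF&Q\smat{0\\S}&-\bB^\top&-\bA}\preceq0\quad\forall Q\in\bar{\mathcal Q}.\label{eq:satB}
\end{align}
\end{subequations}
Define $K$, $\mu$, $\Omega$, $r_0$ as in Theorem~\ref{thm:main}. For every $Z\in\mathcal C$, the set $\Omega\cap\{V\le1\}$ is positively invariant for
\[
  x^+=ZQ(x)\smat{x\\ \sat(Kx)},
\]
and trajectories starting there satisfy \eqref{eq:rate}. In particular, $\mathcal B_{r_0}\cap\{V\le1\}$ is an ROA for $x^+=A(x)x+B(x)\sat(Kx)$.
\end{theorem}

\begin{proof}
We add to the test vector one block for the dead zone $\sat(Kx)-Kx$. This adds to \eqref{eq:identity} one term, which is nonnegative when $V(x)\le1$. The details are in Appendix~\ref{apx:sat}.
\end{proof}

\subsection{Discussion on Region of Attraction}

The standard estimate is $\{V\le r^2/\lambda_+\}$, the largest sublevel set of $V$ inside $\mathcal B_r$. By \eqref{eq:chain}, the points of $\Omega$ reach this ellipsoid in one step. Enlarging an ROA by its predecessors is a known technique (see, e.g., \cite{Serry}), and the radius $r_0$ of~\cite{LHZ} also rests on a first-step estimate. The ball $\mathcal B_{r_0}$ need not be invariant, however. Working with the invariant set $\Omega$ is what removes the two cases from the induction.

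The radius $r_1$ is also convenient for design. For fixed $\rho\in(0,1]$, we have $r_1\ge\rho r$ exactly when $\rho^2(\lambda_+-\epsilon)\le\lambda_-$. This holds exactly when some scalar $t$ satisfies
\[
  \rho^2tI\preceq\Gamma\preceq(t+\epsilon)I,
\]
which is an LMI in $(\Gamma,\epsilon,t)$. For fixed $r$, the supremum of $r_1$ over the solutions of \eqref{eq:LMI} can thus be found by bisection on $\rho$.

\section{Comparative Studies}

\subsection{Comparison of the Proofs}

The proof in~\cite{LHZ} passes through Lemmas~5 and~4, Theorem~1, and Lemma~1 of that paper. It imports the ellipsoid parametrization and Petersen's lemma from~\cite{Petersen}, and it needs the rank assumption to form $\bA^{-1}$ and $\bA^{-1/2}$.

Part of this route can be shortened with existing tools. The easy direction of the matrix S-lemma~\cite{QMI} leads from \eqref{eq:LMI} to the model-based LMI without Petersen's lemma or a rank condition. One is then still left with the Schur complement in $\Gamma$, the congruence by $P$, the conversion of the margin $\epsilon P^2$ into a multiple of $I$, and the two-case induction. In the present proof, \eqref{eq:identity} replaces both the S-lemma step and these matrix manipulations, and \eqref{eq:chain} replaces the two-case induction. The vertex argument is common to all three routes.

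\subsection{Comparison of the Constants}

Because we compare $|Px|^2$ directly with $V(x)$, the contraction factor is $1-\epsilon/\lambda_+$. The proof in~\cite{LHZ} gives $1-\epsilon\lambda_-/\lambda_+^2$. If $r_0<r$, then $\lambda_-<\lambda_+$, so our factor is strictly smaller and $r_1>r_0$.

For disturbances, the data-driven simulation in~\cite{LHZ} reports the rounded values $\Gamma=0.0082I$ and $\epsilon=4.5\times10^{-5}$. Using a data-based bound on $\gamma$, it obtains $\bar\delta_w\approx1.9\times10^7$. For the same values, Theorem~\ref{thm:dist} with $\theta=\mu$ gives $\delta_w\approx1.3\times10^5$, also without model knowledge.

\section{Conclusion}

On the vector $(Px^+,Px,-Z^\top Px^+)$, the quadratic form of the LMI of~\cite{LHZ} equals the Lyapunov increment plus a decay margin and the slack in the noise bound. This identity and the invariance of $\Omega$ prove the stabilization theorem under the library and noise assumptions alone. The argument concerns sufficiency only. It does not characterize when the LMIs are feasible, and it does not reduce the number of vertices.

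\appendices

\section{Proofs of the Extensions}

\subsection{Proof of Theorem~\ref{thm:dist}}\label{apx:dist}

Lemma~\ref{lem:vector} shows that $\theta=\mu$ is admissible. Since $\theta\le\mu=1-2\eta$, we have $1-\nu\ge\eta$. For $x\in\mathcal B_r$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
  V(f_Z(x)+w)&\le\Big(\sqrt{\theta}\sqrt{V(x)}+\sqrt{\eta}\sqrt{V(w)/\eta}\Big)^2\\
  &\le\nu\Big(V(x)+\frac{|w|^2}{\eta\lambda_-}\Big).
\end{align*}
Let $k\ge1$ and suppose $x(0),\dots,x(k-1)\in\mathcal B_r$. Iterating and using $\sum_{j\ge0}\nu^j\le1/\eta$, we obtain
\[
  V(x(k))\le\nu^kV(x(0))+\frac{\nu}{\eta^2\lambda_-}|w|_\infty^2 .
\]
By \eqref{eq:V}, this implies \eqref{eq:iss} at time $k$. As $\nu^k\le\nu$, the right side of \eqref{eq:iss} is at most $\delta_x|x(0)|^2+\delta_w|w|_\infty^2\le r^2$. Hence $x(k)\in\mathcal B_r$, and the induction continues. At $k=0$, \eqref{eq:iss} is immediate. \hfill$\square$

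\subsection{Proof of Theorem~\ref{thm:sat}}\label{apx:sat}

The first diagonal block of \eqref{eq:satB} gives $\mu\in[0,1)$. Fix $Z\in\mathcal C$ and $x\in\mathcal B_r$ with $V(x)\le1$, and let $x^+$ be the successor of $x$. Put
\[
  q:=Px,\quad p:=Px^+,\quad \phi:=\sat(Kx)-Kx,\quad \ell:=Wq.
\]
Evaluating \eqref{eq:satA} on $(q,-\ell_i/\bar u_i^2)$ gives $V(x)-\ell_i^2/\bar u_i^2\ge0$, so $|\ell_i|\le\bar u_i$. If $\phi_i\ne0$, then $\sat(Kx)_i=\pm\bar u_i$, with sign opposite to that of $\phi_i$. Thus $\phi_i(\sat(Kx)_i+\ell_i)\le0$ for every $i$, and
\[
  \sigma:=\phi^\top S^{-1}\big(\sat(Kx)+\ell\big)\le0 .
\]
This is the generalized sector condition of \cite[Lem.~1.6]{Tarbouriech}.

By convexity, \eqref{eq:satB} holds at $Q=Q(x)$. Evaluate it on $(q,s,p,Z^\top p)$ with $s:=S^{-1}\phi$. We have
\[
  ZQ(x)\big(Fq+\smat{0\\S}s\big)=x^+,\qquad s^\top(Y+W)q+s^\top Ss=\sigma,
\]
so the expansion in \eqref{eq:identity} becomes
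\[
  0\ge V(x^+)-V(x)+\epsilon|Px|^2-p^\top R(Z)p-2\sigma .
\]
The last two terms are nonnegative, and therefore $V(x^+)\le\mu V(x)\le1$. If in addition $x\in\Omega$, then \eqref{eq:chain} gives $x^+\in\Omega$. So $\Omega\cap\{V\le1\}$ is invariant, and \eqref{eq:rate} follows from \eqref{eq:V}. The inclusion $\mathcal B_{r_0}\subseteq\Omega$ holds as in Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
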